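# Learning the Optimal Policy in Infinitely Many-armed Bandits under Arbitrary Rotting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinitely many-armed bandits in which the mean reward of each arm decays with its pulls, along a curve drawn from an unknown law. Existing guarantees compare the agent with a known best mean reward, and they become linear in the horizon when rotting is substantial. We compare the agent with the optimal policy for the true law, and assume nothing about the distribution of initial means or the amount of rotting. If each arm can be pulled at most $H$ times in $T$ rounds, we prove that the minimax regret is
$$\Theta\big(T/\log^{3/2}(eT/H)\big)$$
for all $C\log^3(eT)\le H\le T$, with Gaussian or Bernoulli rewards. The optimal reward rate can therefore be learned, uniformly over all rotting laws, exactly when $H=o(T)$. If rewards may also rise, the regret is linear already for $H$ of order $\log T$. We also give upper and lower bounds under slow and abrupt rotting constraints.

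## 1 Introduction

In a rested rotting bandit, an arm loses value as it is used, as a recommended item does when a user tires of it. With finitely many arms, the agent is compared with the best allocation of pulls (Heidari et al., 2016; Levine et al., 2017). This benchmark can be approached at the same rate as in stationary bandits (Seznec et al., 2019).

Large catalogues are modelled by infinitely many arms, whose initial means are drawn from a reservoir distribution (Berry et al., 1997; Wang et al., 2008). For stationary arms and suitable known reservoirs, asymptotically optimal policies are available (Bonald and Proutière, 2013; Chan and Hu, 2018). Kim et al. (2022) introduced rotting into this model, with a maximum rate $\rho$. Kim et al. (2024) allowed a total amount $V_T$ of rotting, or a total number $S_T$ of rotting events. For reservoirs with $\mathbb P(\mu>1-x)=\Theta(x^\beta)$ and $\beta\ge1$, they obtained rates that are tight up to logarithms, such as $V_T^{1/(\beta+2)}T^{(\beta+1)/(\beta+2)}$. Suk and Kim (2025) removed the need to know the budgets when rewards are bounded.

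These three papers measure regret against a reward of $1$ in every round. No policy comes close to that reward when rotting is substantial, and the criterion then stops separating good policies from poor ones. Kim et al. (2024, Proposition 2.3) show that once the total rotting exceeds $T$, opening a new arm in every round is already order-optimal.

The choice of policy still matters in that regime. Suppose half of all items are never clicked, and the others are clicked on exactly their first ten displays. Always showing a new item earns $1/2$ per round. Keeping each clicked item for ten displays earns $10/11$. Both policies have linear regret against $1$.

We ask whether an agent that knows nothing about the arms can earn as much as the best policy that knows their law. For mortal bandits with a known payoff distribution, optimal long-run reward rates were studied by Chakrabarti et al. (2008). In our problem the unknown is an arbitrary distribution over whole decay curves, seen only through noise. To our knowledge, no sublinear regret bound against the optimal policy was known for it.

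We determine the minimax rate. The exponent $3/2$ comes from two facts.

1. After $\epsilon^{-2}$ pulls of an arm, knowledge of its future is worth only $O(\epsilon)$ per round, because a change detector does almost as well.
2. The first $m$ rewards of a decreasing curve carry about $m^{1/3}$ nats. An informed policy can read them as a signature that predicts the future of the arm.

To be $\epsilon$-optimal, the agent must therefore learn the meaning of $\exp(\Theta(\epsilon^{-2/3}))$ signatures, and this is also enough.

**Table 1.** Regret against the optimal policy, up to constant factors, with $L=\log(eT/H)$. The parameter ranges are given in the statements. The upper bounds in the last three rows are for Gaussian rewards.

| Type | Upper bound | Lower bound |
|---|---|---|
| Arbitrary rotting | $T/L^{3/2}$ (Theorem 3.2) | $T/L^{3/2}$ (Theorem 4.1) |
| Slow rotting, total $V$ per arm | $TV/L^{3/2}$ (Corollary 3.3) | $TV/L^{3/2}$ (Theorem 4.1) |
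| Slow rotting, rate $\rho$ | $T\rho^{1/3}/\sqrt L$ (Corollary 3.3) | $T\rho^{1/3}/\sqrt L$ (Theorem 4.1) |
| Abrupt rotting, $S$ drops per arm | $T(H/T)^{1/(31S)}$ (Corollary 3.4) | $T(H/T)^{C/S}$ (Theorem 4.2) |

**Summary of Contributions.**

- We give an algorithm whose average reward approaches that of the optimal policy, uniformly over all rotting laws. It needs no reservoir exponent, rotting budget or value of the best mean.
- We bound its regret on any class of curves through one quantity, the Shtarkov integral of the class.
- We prove a matching lower bound for arbitrary rotting, which holds even when the reservoir is known. The same construction covers slow and abrupt rotting.
- We show that no such guarantee is possible without monotonicity.

## 2 Problem Statement

Fix integers $1\le H\le T$, and write $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants, as do the constants hidden in $O(\cdot)$. A *curve* is a vector $\mu\in[0,1]^H$ with $\mu_1\ge\dots\ge\mu_H$.

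**Assumption 2.1.** The arms $a=1,2,\dots$ have independent curves $\mu(a)$ with a common unknown law $\Pi$. Each arm can be pulled at most $H$ times, and its $n$-th pull returns $r_n(a)=\mu_n(a)+\eta_n(a)$. Given the curves, the rewards are independent. Either all are Gaussian with variance $1$, or all are Bernoulli, and the agent knows which.

In both cases the noise is $1$-sub-Gaussian. We call $n$ the *age* of the arm.

In each round, a policy $\pi$ pulls a new arm or any earlier arm. Let $J^\pi(\Pi)$ be its expected total reward over $T$ rounds, and let $J^*(\Pi)=\sup_\pi J^\pi(\Pi)$. The regret of $\pi$, and the minimax regret over a closed class $\mathcal K$ of curves, are
$$R^\pi(\Pi)=J^*(\Pi)-J^\pi(\Pi),\qquad \mathcal R(\mathcal K)=\inf_\pi\ \sup_{\Pi\text{ on }\mathcal K}R^\pi(\Pi).$$
The regret used by Kim et al. (2024) is $T-J^\pi(\Pi)$. Ours is the amount by which theirs exceeds its smallest possible value.

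We consider four classes:

- $\mathcal K_{\rm all}$ contains all curves.
- $\mathcal K_V$ contains the curves with $\mu_1-\mu_H\le V$.
- $\mathcal K_\rho$ contains the curves with $\mu_n-\mu_{n+1}\le\rho$ for all $n$.
- $\mathcal K_S$ contains the curves with at most $S$ strict drops.

Throughout, $L=\log(eT/H)$.

**Remark 2.2.** The limit of $H$ pulls is no restriction if $H=T$, or if every arm has rotted to zero after $H$ pulls. If arms never expire, our bounds hold with the benchmark taken to be the best policy that pulls no arm more than $H$ times.

The optimal policy is essentially described by a stopping problem for one arm, as in Gittins (1979) and Charnov (1976). A *rule* is a stopping time $\sigma\in[H]$ of the rewards of one arm. Its *gain*, and the optimal gain, are
$$\gamma(\sigma)=\frac{\mathbb E\sum_{n\le\sigma}\mu_n}{\mathbb E\sigma},\qquad g^*(\Pi)=\sup_\sigma\gamma(\sigma).$$
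To *repeat* a rule is to apply it to one new arm after another.

**Proposition 2.3.** (a) $J^*(\Pi)\le Tg^*(\Pi)$.

(b) Let $G$ be the total reward from repeating a rule $\sigma\le\ell$ for $t$ rounds. Then $|\mathbb EG-t\gamma(\sigma)|\le\ell$. If $t\ge\ell$, then also $\mathbb E|G-t\gamma(\sigma)|\le5\sqrt{\ell t}$.

*Proof.* See Appendix A.2. The proof does not use monotonicity. ∎

## 3 Algorithms and Regret Analysis

The algorithm takes an accuracy $\epsilon$ such that $1/\epsilon\ge8$ is an integer. Put $m=\min\{H,\epsilon^{-2}\}$. The algorithm learns from data how to act during the first $m$ pulls of an arm, and it uses a fixed detector afterwards.

**The detector.** For a level $g\in[0,1]$, set $D_m=0$ and
$$D_n=\max\{0,\,D_{n-1}+g-r_n\}\qquad(n>m).$$
Let $\tau_g$ be the first age $n>m$ with $D_n\ge2\epsilon n$, or $H$ if there is none. This is the CUSUM statistic of Page (1954), with a threshold proportional to age. Like the adaptive sliding window of Kim et al. (2024), it compares recent windows of many lengths with a fixed level.

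**Plans.** A *plan* is a stopping time $\sigma\in[m+1]$ of $r_1,\dots,r_m$. It defines the rule $\sigma^g$, which equals $\sigma$ if $\sigma\le m$ and equals $\tau_g$ otherwise.

Put $g'=g-5\epsilon$. The payoffs from continuing are
$$Z_j=r_{j+1}-g'\quad(1\le j<m),\qquad Z_m=\sum_{m<n\le\tau_g}(r_n-g').$$
For a curve $\nu$, let $\phi_\nu(y)$ be the density of $Y_j=(r_1,\dots,r_j)$ at $y$. The index $j$ will be clear from context. In the Bernoulli case, integrals over $y$ are sums. Write $\mathbb E_\mu$ for expectation given the curve, and define
$$f_j(y)=\int\mathbb E_\mu[Z_j]\,\phi_\mu(y)\,\Pi(d\mu).$$
Given the curve, $Y_j$ and $Z_j$ are independent. Hence
$$\mathbb E\sum_{n\le\sigma^g}(\mu_n-g')=\mathbb E[\mu_1-g']+\sum_{j=1}^m\int_{\{\sigma>j\}}f_j(y)\,dy.\tag{1}$$
As in empirical Bayes methods (Robbins, 1956), it is enough to estimate the functions $f_j$. We never estimate $\Pi$ itself.

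**The estimator.** Define
$$\Phi_j(y)=\sup_{\nu\in\mathcal K}\phi_\nu(y),\qquad W_j=\int\Phi_j(y)\,dy,\qquad u_\nu=\phi_\nu/\Phi_j\in[0,1],$$
ignoring points where $\Phi_j=0$. The number $W_j$ is the Shtarkov integral of the class (Shtarkov, 1987). Integrating out coordinates shows that $W_j\le W_m$ for $j\le m$.

Let $B_j=2$ for $j<m$, and $B_m=2\epsilon^{-3}$. Let $\mathcal F_j$ consist of the mixtures $\int\phi_\nu\,\lambda(d\nu)$, where $\lambda$ is a signed measure on $\mathcal K$ with total variation at most $B_j$. From $N$ arms played with the rule $\tau_g$, we form a minimum-distance estimate in the style of Yatracos (1985):
$$\hat f_j\in\arg\min_{f\in\mathcal F_j}\ \sup_{\nu\in\mathcal K}\Big|\int fu_\nu-\frac1N\sum_{a=1}^NZ_j(a)\,u_\nu(Y_j(a))\Big|.\tag{2}$$
A minimizer exists by weak-* compactness.

> **Algorithm 1: Fitted Stopping with a Change Detector**
>
> **Input:** $T,H,\mathcal K,\epsilon$. Set $N=\lceil HW_m^2\epsilon^{-15}\rceil$ and $T_0=N\epsilon^{-4}$.
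>
> 1. **Fit.** For each $g\in\{0,\epsilon,2\epsilon,\dots,1\}$:
>    - Add $\tau_g$ to a list of candidate rules.
>    - Apply $\tau_g$ to $N$ new arms, giving up after $T_0$ rounds.
>    - If all $N$ arms finish, compute (2). Find by backward induction a plan $\hat\sigma$ that maximizes $\sum_j\int_{\{\sigma>j\}}\hat f_j$, and add $\hat\sigma^g$ to the list.
> 2. **Compare.** Repeat each candidate for $T_0$ rounds.
> 3. **Commit.** Until round $T$, repeat the candidate that earned the most in step 2.

**Theorem 3.1.** Let $\mathcal K$ be any closed class of curves. If $T\ge HW_m^2\epsilon^{-21}$, then the policy $\pi$ of Algorithm 1 satisfies $R^\pi(\Pi)\le C\epsilon T$ for every law $\Pi$ on $\mathcal K$.

*Proof sketch.* The full proof is in Appendix A.3. On every curve, the detector loses at most $5\epsilon$ per pull against an agent who knows the curve. So for $g$ just below $g^*$, some plan has gain $g^*-O(\epsilon)$.

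If $\tau_g$ lasts long on average, its first $m$ pulls are negligible, and $\tau_g$ is itself nearly optimal. Otherwise the $N$ sample arms are cheap to collect. The estimation error is then a signed mixture of the densities $\phi_\nu$, and it is nearly orthogonal to each of them in $L^2(1/\Phi_j)$. It is therefore small in that space. Passing to $L^1$ costs a factor $\sqrt{W_m}$, and (1) turns the $L^1$ error into an error in gain. ∎

**Arbitrary Rotting.** Decreasing curves of length $m$ form an $m$-dimensional set, yet their Shtarkov integral is only $\exp(O(m^{1/3}))$. This gives the main upper bound.

**Theorem 3.2.** For Gaussian or Bernoulli rewards and all $H\le T$,
$$\mathcal R(\mathcal K_{\rm all})\le CT/L^{3/2}.$$
If $H\le c\log^3T$, then $\mathcal R(\mathcal K_{\rm all})\le CT^{41/42}$. Both bounds are attained by Algorithm 1, with $\epsilon$ depending only on $T$ and $H$.

**Slow Rotting.** A curve that rots less carries less information.

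**Corollary 3.3.** For Gaussian rewards,
$$\mathcal R(\mathcal K_V)\le CT\big(VL^{-3/2}+(H/T)^{1/30}\big),\qquad\mathcal R(\mathcal K_\rho)\le CT\big(\rho^{1/3}L^{-1/2}+(H/T)^{1/30}\big).$$
The second term can be dropped when $V$, respectively $\rho^{1/3}$, is at least $(H/T)^{1/31}$.

Against the constant $1$, rotting at rate $\rho$ costs order $T\rho^{1/(\beta+2)}$ for $\beta\ge1$, up to logarithms (Kim et al., 2024). In the stated range, the part of that cost caused by ignorance of the law is $O(T\rho^{1/3}/\sqrt L)$, for every reservoir.

**Abrupt Rotting.** A bounded number of drops per arm gives a polynomial rate, however large the drops are.

**Corollary 3.4.** For Gaussian rewards and $S\ge1$, $\ \mathcal R(\mathcal K_S)\le CT(H/T)^{1/(31S)}$.

Theorem 3.2 and both corollaries are proved in Appendix A.4.

## 4 Regret Lower Bounds

The results of this section hold for Gaussian and for Bernoulli rewards.

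**Theorem 4.1.** (a) If $(H/T)^{1/2}\le V\le1$ and $H\ge CL^3/V^2$, then $\mathcal R(\mathcal K_V)\ge cTV/L^{3/2}$. In particular,
$$\mathcal R(\mathcal K_{\rm all})\ge cT/L^{3/2}\qquad\text{whenever }H\ge CL^3.$$

(b) If $H/T\le\rho\le L^{-3}$ and $H\ge CL\rho^{-2/3}$, then $\mathcal R(\mathcal K_\rho)\ge cT\rho^{1/3}/\sqrt L$.

**Theorem 4.2.** If $S\ge C$, $S\log S\le L$ and $H\ge(T/H)^{C/S}$, then $\mathcal R(\mathcal K_S)\ge T(H/T)^{C/S}$.

*Proof sketch.* The full proofs are in Appendix A.5. A useful arm first descends a staircase for $m$ pulls, and the positions of the steps spell a codeword. Most useful arms then fall slightly below the optimal gain, while a few stay slightly above it for a long time. The margin is $m^{-1/2}$, and testing for the rare kind does not pay.

The rare arms take their codewords from a secret list. An informed policy decodes the staircase and gains order $m^{-1/2}$ per round. A learner almost never meets the same list entry on two rare arms, so the codewords are useless to it. ∎

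All laws in this construction have the same distribution of initial means, so knowing the reservoir does not help. Theorems 3.2 and 4.1 also locate a transition at $H\asymp\log^3T$. Below it the average regret decays polynomially, and above it only logarithmically.

The upper bounds depend on rotting in an essential way.

**Proposition 4.3.** Suppose that arbitrary vectors in $[0,1]^H$ are allowed as curves. If $T\ge C$ and $H\ge C\log T$, then the minimax regret is at least $cT$.

*Proof.* See Appendix A.6. ∎

## 5 Conclusion

In infinitely many-armed rotting bandits, the reward rate of the optimal policy can be learned without regularity of the reservoir and without a rotting budget. When $H\ge C\epsilon^{-2}$, reaching average regret $\epsilon$ takes $H\exp(\Theta(\epsilon^{-2/3}))$ rounds in the worst case. Slow and abrupt rotting constraints help because they limit how much the early rewards of an arm can say about its future.

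## A Appendix

### A.1 Limitations & Discussion

Our curves are independent and identically distributed, so the results do not cover the adaptive adversary of Kim et al. (2024). The benchmark depends on the reward family, which we take to be known. We make no claim that Algorithm 1 is computationally efficient. Its constants and its powers of $\epsilon$ are not optimized. The slow rotting bounds match only in the stated ranges, and the abrupt rotting bounds match only up to the constant in the exponent. The exact rate for $H\ll\log^3T$ remains open.

The standard facts (F1)–(F5) used below are stated in Appendix A.7.

### A.2 Proof of Proposition 2.3

(a) Number the arms in the order in which they are opened, and let $n_a$ be the number of pulls of arm $a$. Condition on the random seed of the policy and on the reward sequences of all other arms. Then $n_a$ is either identically zero or a rule for arm $a$. Hence $\mathbb E\sum_{n\le n_a}(\mu_n(a)-g^*)\le0$. Sum over $a\in[T]$.

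(b) Let $A$ be the number of arms opened in $t$ rounds, and let the last arm run until $\sigma$ stops it. The variables $X_a=\sum_{n\le\sigma(a)}(r_n(a)-\gamma(\sigma))$ are i.i.d. and centered, with
$$\mathbb EX_a^2\le2\mathbb E\sigma^2+2\mathbb E\sigma\le4\ell\,\mathbb E\sigma.$$
By Wald's identities, $\mathbb EA\cdot\mathbb E\sigma\le t+\ell$, and $\sum_{a\le A}X_a$ has mean zero and second moment at most $4\ell(t+\ell)$.

This sum differs from $G-t\gamma(\sigma)$ by fewer than $\ell$ extra pulls. Their means contribute at most $\ell$ in absolute value. Their noise is centered and has second moment at most $\ell$. Both claims follow, since $2\sqrt{\ell(t+\ell)}+2\ell\le5\sqrt{\ell t}$ for $t\ge\ell$. ∎

### A.3 Proof of Theorem 3.1: Regret Upper Bound of Algorithm 1

**Lemma A.1.** For every curve $\mu$ and every $g\in[0,1]$,
$$\mathbb E_\mu\Big[\sum_{m<n\le\tau_g}(\mu_n-g)+5\epsilon\tau_g\Big]\ge\sum_{m<n\le H}(\mu_n-g)_+.$$

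*Proof.* There is nothing to prove if $m=H$, so let $m=\epsilon^{-2}$. Write $\tau=\tau_g$.

*Ages above the level.* Fix $n>m$ with $\Delta=\mu_n-g>0$. Define $\tilde D_m=0$ and $\tilde D_i=\max\{0,\tilde D_{i-1}-\Delta-\eta_i\}$. Monotonicity gives $D_i\le\tilde D_i$ for $i\le n$.

The function $F(x)=e^{2\Delta x}-1-2\Delta x$ is nonnegative and vanishes at $0$. Sub-Gaussianity gives $\mathbb E_\mu F(x-\Delta-\eta_i)\le F(x)+2\Delta^2$. So $F(\tilde D_i)-2\Delta^2(i-m)$ is a supermartingale. By optional stopping and the first two terms of the series for $F$, for every $a>0$,
$$\mathbb P_\mu\Big(\max_{m<i\le t\wedge n}D_i\ge a\Big)\le\frac{2\Delta^2t}{F(a)}\le\frac{t}{a^2(1+2\Delta a/3)}.$$

At ages in $(2^jm,2^{j+1}m]$, the threshold of the detector is at least $2^{j+1}/\epsilon$. Take $t=2^{j+1}m$ and $a=2^{j+1}/\epsilon$, and sum over $j\ge0$. This gives $\mathbb P_\mu(\tau<n)\le\epsilon/(\epsilon+\Delta)$, that is,
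$$(\mu_n-g+\epsilon)\,\mathbb P_\mu(\tau\ge n)\ge\mu_n-g.\tag{3}$$

*Ages below the level.* Let $n^*$ be the larger of $m$ and the number of ages with $\mu_n>g$. Put
$$\xi=\max_{n\ge n^*}\sum_{n^*<i\le n}(\eta_i-\epsilon).$$
By (F1), $\mathbb E_\mu\xi\le1/(2\epsilon)$. If $\tau>n^*$, then $\sum_{n^*<i<\tau}(g-r_i)\le D_{\tau-1}\le2\epsilon\tau$. In all cases, therefore,
$$\sum_{n^*<i\le\tau}(g-\mu_i)\le1+3\epsilon\tau+\xi.$$
Since $1+1/(2\epsilon)\le\epsilon m\le\epsilon\tau$, the right side has mean at most $4\epsilon\,\mathbb E_\mu\tau$. Combine this with (3), summed over $m<n\le n^*$. ∎

**Lemma A.2.** If $\mathbb E\big|\mathbb E_\mu Z_j\big|\le B_j$, then
$$\mathbb E\|\hat f_j-f_j\|_1\le C\Big(B_jW_m\sqrt{m\,\mathbb EZ_j^2/N}\Big)^{1/2}.$$

*Proof.* The hypothesis gives $f_j\in\mathcal F_j$. Conditional independence gives $\int f_ju_\nu=\mathbb E[Z_ju_\nu(Y_j)]$.

Let $\Xi$ be the value of the objective in (2) at $f=f_j$. For mean vectors $\nu\in(0,1)^j$, the function $\log\phi_\nu(y)$ is a fixed function of $y$ plus an affine function of $y$. Every $u_\nu$ with $\nu\in\mathcal K$ is a pointwise limit of functions $\min\{1,\phi_{\nu'}/\Phi_j\}$ with $\nu'\in(0,1)^j$. So (F3) gives
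$$\mathbb E\Xi\le C\sqrt{m\,\mathbb EZ_j^2/N}.$$

Let $e=\hat f_j-f_j$. By (2), $|\int eu_\nu|\le2\Xi$ for all $\nu\in\mathcal K$. Also $e=\int\phi_\nu\,\lambda(d\nu)$ for some $\lambda$ of total variation at most $2B_j$. Therefore
$$\int\frac{e^2}{\Phi_j}=\int\Big(\int eu_\nu\Big)\lambda(d\nu)\le4B_j\Xi.$$
By Cauchy–Schwarz, $\|e\|_1^2\le W_j\int e^2/\Phi_j\le4B_jW_m\Xi$. Jensen's inequality completes the proof. ∎

We now prove the theorem. Let $g$ be the largest grid point not exceeding $g^*$. Let $\gamma_{\max}$ be the largest gain in the candidate list. We first show that $\mathbb E\gamma_{\max}\ge g^*-O(\epsilon)$.

**Case 1: $\mathbb E\tau_g>\epsilon^{-3}$.** Lemma A.1 gives $\mathbb E\sum_{n\le\tau_g}(\mu_n-g)\ge-m-5\epsilon\,\mathbb E\tau_g$. Hence the candidate $\tau_g$ has gain at least $g-6\epsilon$.

**Case 2: $\mathbb E\tau_g\le\epsilon^{-3}$.** Take any rule $\sigma_0$, and form the plan $\sigma=\min\{\sigma_0,m+1\}$. Given the curve, $\tau_g$ is independent of the event $\{\sigma_0>m\}$. So Lemma A.1 gives
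$$\mathbb E\sum_{n\le\sigma^g}(\mu_n-g')\ge\mathbb E\sum_{n\le\sigma_0}(\mu_n-g).$$
Because $g\le g^*$, the supremum of (1) over plans is nonnegative.

Define $\hat f_j$ and $\hat\sigma$ from $N$ complete sample arms, whether or not these finish within $T_0$ rounds. Since $|\mu_n-g'|\le2$, the hypothesis of Lemma A.2 holds for every $j$. Moreover $\mathbb EZ_j^2\le5$ for $j<m$, and
$$\mathbb EZ_m^2\le8\mathbb E\tau_g^2+2\mathbb E\tau_g\le10H\epsilon^{-3}.$$
With our choice of $N$, the expected $L^1$ error is $O(\epsilon^{13/4})$ for each $j<m$, and $O(\epsilon)$ for $j=m$. So the total error $\mathcal E=\sum_j\|\hat f_j-f_j\|_1$ has mean $O(\epsilon)$.

By (1) and the choice of $\hat\sigma$, the value of (1) at $\hat\sigma$ is at least $-\mathcal E$. Every rule makes at least one pull, so $\gamma(\hat\sigma^g)\ge g'-\mathcal E$. By Markov's inequality, the sample arms fail to finish with probability at most $N\epsilon^{-3}/T_0=\epsilon$. Hence $\mathbb E\gamma_{\max}\ge g'-\mathbb E\mathcal E-\epsilon=g^*-O(\epsilon)$.

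**Conclusion.** There are at most $2(1/\epsilon+1)$ candidates. By Proposition 2.3(b), their average rewards in step 2 estimate their gains with expected maximum error $O(\epsilon^{-1}\sqrt{H/T_0})=O(\epsilon)$. So the rule used in step 3 has expected gain $g^*-O(\epsilon)$.

Steps 1 and 2 take at most $3(1/\epsilon+1)T_0\le8HW_m^2\epsilon^{-20}\le8\epsilon T$ rounds. Also $H\le\epsilon T$. Proposition 2.3 now gives $J^\pi\ge Tg^*-O(\epsilon T)\ge J^*-O(\epsilon T)$. ∎

### A.4 Proofs of Theorem 3.2 and Corollaries 3.3 and 3.4

For Gaussian rewards, the Shtarkov integral of a convex class is a weighted sum of its intrinsic volumes (Mourtada, 2023). Gao and Vitale (2001) computed these volumes for the simplex of monotone sequences. We give a short direct proof of the bounds we need.

**Lemma A.3.** For both reward families, $W_m(\mathcal K_{\rm all})\le\exp(5m^{1/3})$. For Gaussian rewards, $V>0$ and $S\ge1$,
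$$W_m(\mathcal K_V)\le Cm^2\exp\big(3(V^2m)^{1/3}\big),\qquad W_m(\mathcal K_S)\le(2m)^{2S}.$$

*Proof.* **Gaussian rewards.** Let $P=\{\nu:v\ge\nu_1\ge\dots\ge\nu_m\ge0\}$, and put
$$W(P)=(2\pi)^{-m/2}\int e^{-\operatorname{dist}(y,P)^2/2}\,dy.$$
Write $y$ as its projection onto $P$ plus a normal vector. Splitting according to the face whose relative interior contains the projection gives
$$W(P)=\sum_F(2\pi)^{-\dim F/2}\operatorname{vol}(F)\,\alpha(F).$$
Here $\alpha(F)$ is the standard Gaussian measure of the normal cone of $F$, within the orthogonal complement of $F$.

A face of dimension $k$ consists of a block of coordinates equal to $v$, then $k$ free constant blocks of lengths $l_1,\dots,l_k\ge1$, then a block equal to $0$. The first and last blocks may be empty. Its volume is $v^k\prod_i\sqrt{l_i}/k!$.

On each free block, a vector in the normal cone has sum zero and nonpositive partial sums. For a standard Gaussian vector of length $l$ conditioned to have sum zero, almost surely exactly one cyclic shift has this property. The blocks are independent, so $\alpha(F)\le\prod_i1/l_i$.

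For $s>0$ we have $\mathbb 1(\sum_il_i\le m)\le e^{s(m-\sum_il_i)}$ and $\sum_{l\ge1}e^{-sl}l^{-1/2}\le\sqrt{\pi/s}$. The first block has at most $m+1$ possible lengths. Hence
$$W(P)\le(m+1)e^{sm}\sum_{k\ge0}\frac{(v/\sqrt{2s})^k}{k!}=(m+1)\exp\big(sm+v/\sqrt{2s}\big).$$
With $s=\frac12(v/m)^{2/3}$, this is $(m+1)\exp\big(\frac32(v^2m)^{1/3}\big)$. Taking $v=1$ and using $\log(m+1)\le3m^{1/3}$ proves the first claim.

The first $m$ coordinates of $\mathcal K_V$ are covered by at most $\sqrt m+1$ translates of $P$, with $v=2\max\{V,m^{-1/2}\}$. The Shtarkov integral is subadditive and translation invariant. This gives the bound for $\mathcal K_V$.

For $\mathcal K_S$, there are at most $m^S$ partitions of $[m]$ into at most $S+1$ intervals. For each partition, the vectors in $[0,1]^m$ that are constant on its intervals have Shtarkov integral $\prod_i\big(1+\sqrt{l_i/(2\pi)}\big)\le(2\sqrt m)^{S+1}$. Multiplying gives the bound.

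**Bernoulli rewards.** Cut $y\in\{0,1\}^m$ at the vertices of the least concave majorant of its partial sums. The pieces have distinct rational slopes $x\in[0,1]$, and the set of pieces determines $y$. By (F5), $\Phi_m(y)$ is the product, over the pieces, of the probability of the piece under i.i.d. Bernoulli$(x)$ sampling.

Let $X^x$ be the random walk whose steps are Bernoulli$(x)$ minus $x$. A piece of slope $x$ and length $l$ corresponds to a path with $X_1^x,\dots,X_l^x\le0$ and $X^x_l=0$. For $s>0$, (F4) and (F5) give
$$\begin{aligned}W_m&\le e^{sm}\prod_x\sum_{l\ge0}e^{-sl}\,\mathbb P(X_1^x,\dots,X_l^x\le0,\ X_l^x=0)\\&=\exp\Big(sm+\sum_{l\ge1}\frac{e^{-sl}}l\sum_x\mathbb P(X^x_l=0)\Big)\le\exp\big(sm+2\sqrt{\pi/s}\big).\end{aligned}$$
Take $s=m^{-2/3}$. ∎

It remains to choose $\epsilon$ so that $W_m^2\epsilon^{-21}\le T/H=e^{L-1}$. Since $m\le\epsilon^{-2}$, Lemma A.3 gives the following table. For $\mathcal K_\rho$, we use that the first $m$ means span a range of at most $\rho m$.

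| Class | Bound on $W_m^2\epsilon^{-21}$ | Sufficient $\epsilon$ |
|---|---|---|
| $\mathcal K_{\rm all}$ | $\exp(O(\epsilon^{-2/3}))$ | $CL^{-3/2}$ |
| $\mathcal K_V$ | $O(\epsilon^{-29})\exp(6(V/\epsilon)^{2/3})$ | $C(VL^{-3/2}+(H/T)^{1/30})$ |
| $\mathcal K_\rho$ | $O(\epsilon^{-29})\exp(6\rho^{2/3}\epsilon^{-2})$ | $C(\rho^{1/3}L^{-1/2}+(H/T)^{1/30})$ |
| $\mathcal K_S$ | $\epsilon^{-31S}$ | $(H/T)^{1/(31S)}$ |

If $H\le c\log^3T$ and $T$ is large, then $HW_m^2\le H\exp(10H^{1/3})\le\sqrt T$, so $\epsilon=T^{-1/42}$ suffices.

In each case, if $\epsilon>1/8$, the claim follows from $R^\pi\le T$. Otherwise round $1/\epsilon$ down to an integer and apply Theorem 3.1. ∎

### A.5 Proofs of Theorems 4.1 and 4.2: Regret Lower Bounds

Both theorems follow from one construction. In this section, $m$ is the length of the staircase.

**Lemma A.4.** There are absolute constants $k_0$ and $c$ with the following property. Let $k\ge k_0$ and $Q\ge256$ be integers, and let $0<h\le1/(4k)$. Put
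$$b=\lceil32/h^2\rceil,\qquad n_0=\lceil2\sqrt{kQb}\,\rceil,\qquad m=n_0^2,\qquad\theta=1/n_0.$$
Suppose that an integer $\ell$ satisfies
$$4m\le\ell\le H,\qquad\ell\le\theta T/k_0,\qquad(T/\ell)^2m^3\le Q^{k/8}.\tag{4}$$
Then $\mathcal R(\mathcal K)\ge c\theta T$ for each of the following classes:

1. curves with at most $k+1$ drops and total rotting at most $(k+1)h$;
2. curves that rot by at most $h^3$ per pull.

*Proof.* Put $d=1$ for the first class and $d=b$ for the second. The constants below do not depend on $k_0$, which is chosen last. Note that $n_0\ge\sqrt{k_0}$, that $4kQb\le m\le9kQb$, and that $2\theta\le h$.

**Step 1: the curves.** Let $\psi(i)=\min\{1,\max\{i,0\}/d\}$. For a word $s\in[Q]^k$, put $t_j(s)=n_0+2b\big((j-1)Q+s_j-1\big)$. For $u\in\{m,\ell\}$, define
$$\mu^{s,u}_n=\tfrac12+\theta+h\sum_{j=1}^k\big(1-\psi(n-t_j(s))\big)-2\theta\,\psi(n-u).$$
We call these curves *useful*. A useful curve is *short* if $u=m$ and *long* if $u=\ell$. The zero curve is *junk*.

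The $k+1$ descents do not overlap, so all these curves lie in the required class. Useful curves have four further properties:

- They all agree up to age $n_0$.
- They exceed $1/2$ up to age $m$.
- They do not depend on $u$ up to age $m$.
- They do not depend on $s$ after age $m$.

**Step 2: the code.** The greedy (Gilbert–Varshamov) construction gives at least $Q^{k/2}2^{-k}$ words at pairwise Hamming distance at least $k/2$. Keep a largest subset $\mathcal C$ on which $\sum_js_j$ is constant. Then $\sum_{n\le m}\mu_n^{s,u}$ is the same for all $s\in\mathcal C$. Also $|\mathcal C|\ge Q^{k/2}2^{-k}/(kQ)$, so for large $k_0$,
$$M:=\lfloor2^{-k}|\mathcal C|\rfloor\ge Q^{k/8}.$$

On the ages in $(n_0,m]$, the curves of two words $s,s'$ differ by $h$ in at least $b\|s-s'\|_1$ places. Their squared distance is therefore at least $32\|s-s'\|_1$. Decode $s\in\mathcal C$ from the rewards at these ages by least squares. By sub-Gaussianity, the error probability is at most
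$$\sum_{s'\in\mathcal C\setminus\{s\}}e^{-4\|s-s'\|_1}\le e^{-k}\Big(\sum_{z\in\mathbb Z}e^{-2|z|}\Big)^k\le2^{-k}.\tag{5}$$

**Step 3: calibrating the reservoir.** Let $\mathbb E_0$ refer to a junk arm, and $\mathbb E_1$ to a useful arm with a uniform word in $\mathcal C$. Define
$$\Lambda=\sup_{\sigma\le m}\frac{\mathbb E_1\sum_{n\le\sigma}(\mu_n-\frac12)}{\frac12\mathbb E_0\sigma},\qquad p=\frac1{1+\Lambda}.$$
Then every rule $\sigma\le m$ satisfies
$$p\,\mathbb E_1\sum_{n\le\sigma}(\mu_n-\tfrac12)-\tfrac{1-p}2\,\mathbb E_0\sigma\le0.\tag{6}$$
The supremum of the left side is zero. By backward induction, some rule $\sigma_0$ attains it.

Consider the rule that stops when $\sum_{i\le n}(r_i-\frac14)\le-2$, or at age $m$. By (F1), it makes $O(1)$ expected pulls on junk, and it reaches age $m$ on a useful arm with probability at least $1-1/e$. A useful arm has $\sum_{n\le m}(\mu_n-\frac12)\ge hbQk(k-1)$. Hence $\Lambda\ge ckhm$.

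Useful arms satisfy $\mu_n-\frac12\le(k+1)h\le\frac12$. Equality in (6) at $\sigma_0$ therefore gives $(k+1)h\,\mathbb E_1\sigma_0\ge\Lambda/2$, so $\mathbb E_1\sigma_0\ge cm$. It also gives $(1-p)\mathbb E_0\sigma_0\le pm$. Since $\mathbb E_1\sigma_0\le n_0+m\,\mathbb P_1(\sigma_0\ge n_0)$ and $\sigma_0\ge1$, for large $k_0$ we obtain
$$\mathbb P_1(\sigma_0\ge n_0)\ge c_1,\qquad(1-p)\mathbb E_0\sigma_0\le pm,\qquad p\ge\frac1{2m},\tag{7}$$
with an absolute constant $c_1>0$.

**Step 4: the laws.** An arm is junk with probability $1-p$ and useful otherwise. A useful arm is long with probability $\kappa=m/(80\ell)$. A short arm has a uniform word in $\mathcal C$. The laws differ only in the words of long arms:

- Under $\bar\Pi$, a long arm also has a uniform word in $\mathcal C$.
- Under $\Pi_z$, for a list $z\in\mathcal C^M$, a long arm has the word $z_i$ for a uniform index $i\in[M]$.

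Draw $z$ uniformly. The first $T$ curves under the two models can be coupled to agree unless two long arms draw the same index. By (4), this has probability at most $T^2\kappa^2/M\le\theta^2$. So for every policy $\pi$,
$$\mathbb E_zJ^\pi(\Pi_z)\le J^*(\bar\Pi)+\theta^2T.\tag{8}$$

**Step 5: $g^*(\bar\Pi)\le\frac12+\theta/k$.** Fix a rule $\sigma$, and consider $\mathbb E\sum_{n\le\sigma}(\mu_n-\frac12)$ under $\bar\Pi$. The ages up to $m$ contribute at most zero, by (6). The later pulls of junk arms also contribute at most zero.

Now condition on the arm being useful and on its first $m$ rewards, with $\sigma>m$. The arm is still long with probability $\kappa$. Let $t=\mathbb E_{\rm short}[\sigma-m]$.

After age $m$, both means lie within $\theta$ of $1/2$. So each pull has Kullback–Leibler divergence at most $20\theta^2$, in either reward family. The chain rule and (F2) give
$$\mathbb P_{\rm long}(\sigma\ge n)\le2\,\mathbb P_{\rm short}(\sigma\ge n)+40\theta^2t.$$
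After age $m$, a long arm therefore contributes at most $\theta(2+40\theta^2\ell)t+\theta d$. A short arm contributes at most $-\theta t+2\theta d$. Since $40\theta^2\ell\kappa=\frac12$ and $\kappa\le\frac16$, their weighted average is at most $2\theta d$. Thus
$$\mathbb E\sum_{n\le\sigma}(\mu_n-\tfrac12)\le2\theta d\,\mathbb P(\sigma>m)\le\frac{2\theta d}m\,\mathbb E\sigma\le\frac\theta k\,\mathbb E\sigma.$$

**Step 6: a good rule under $\Pi_z$.** For any list $z$, define a rule $\sigma\le\ell$ as follows.

1. Follow $\sigma_0$ if it stops before age $n_0$.
2. At age $n_0$, stop if the average reward is at most $1/4$. Otherwise continue to age $m$.
3. At age $m$, decode the word. Stop if it is not in $z$.
4. Otherwise continue until $\sum_{m<i\le n}(r_i-\frac12)\le-1/(2\theta)$, or until age $\ell$.

The average at age $n_0$ classifies the arm correctly as junk or useful, except with probability at most $\zeta=e^{-n_0/32}$. We bound $\mathbb E\sum_{n\le\sigma}(\mu_n-\frac12)$ from below.

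*Ages up to $m$.* The decisions before age $m$ use only the first $n_0$ rewards, and all words in $\mathcal C$ give the same total mean reward up to age $m$. So this contribution is the same under $\Pi_z$ as under $\bar\Pi$. When the classification is correct, junk stops no later than under $\sigma_0$, and useful arms stop no earlier. Since $\sigma_0$ attains equality in (6), the contribution is at least $-m\zeta$.

*Ages after $m$.* By (7), a useful arm reaches age $m$ with probability at least $c_1/2$. This event is independent of its type, its word and the decoding noise. By (5) and (F1):

- A long arm that reaches age $m$ goes on to age $\ell$ with probability at least $(1-2^{-k})(1-1/e)\ge\frac12$. Weighted by $\kappa$, it contributes at least $\frac12\kappa\theta(\ell-m)\ge1/(250\theta)$.
- A short arm that reaches age $m$ continues with probability at most $2^{-k}+M/|\mathcal C|\le2^{1-k}$. It then makes $O(m)$ expected pulls, so it contributes at least $-O(2^{-k}/\theta)$.
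- A junk arm reaches age $m$ with probability at most $\zeta$, and then makes $O(m)$ expected pulls.

Recall that $p\ge1/(2m)$ and $\zeta=e^{-\sqrt m/32}$. For large $k_0$, we conclude that
$$\mathbb E\sum_{n\le\sigma}(\mu_n-\tfrac12)\ge\frac{pc_1}2\cdot\frac1{500\,\theta}-O(m\zeta)\ge\frac{c_2p}\theta.$$
By (7), $\mathbb E\sigma\le(1-p)\mathbb E_0\sigma_0+O(m\zeta)+p\,(O(m)+\kappa\ell)=O(pm)$. Since $1/(\theta m)=\theta$, we get $\gamma(\sigma)\ge\frac12+c_3\theta$ for an absolute constant $c_3>0$.

**Conclusion.** Proposition 2.3, inequality (8), and Steps 5 and 6 show that every policy $\pi$ satisfies
$$\mathbb E_zR^\pi(\Pi_z)\ge c_3\theta T-\ell-\theta T/k-\theta^2T\ge c_3\theta T/2,$$
provided $k_0$ is large. ∎

**Proof of Theorem 4.1.** (a) Let $A$ be a large absolute constant, and take
$$k=\lceil AL\rceil,\qquad Q=256,\qquad h=V/(4k),\qquad\ell=\lfloor H/A^2\rfloor.$$
Then $m=\Theta(k^3/V^2)$ and $\theta=\Theta(V(AL)^{-3/2})$. We check the three conditions in (4).

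- The first holds when $H\ge CL^3/V^2$, with $C$ large in terms of $A$.
- Since $V\ge(H/T)^{1/2}$, we have $\ell/T\le A^{-2}Ve^{(1-L)/2}=O(A^{-1/2}\theta)$. This gives the second for large $A$.
- We have $\log((T/\ell)^2m^3)=O(L+\log A)$, while $Q^{k/8}=2^k$. This gives the third for large $A$.

Since $(k+1)h\le V$, the first class of Lemma A.4 lies in $\mathcal K_V$. The claim for $\mathcal K_{\rm all}$ is the case $V=1$.

(b) Use the same parameters with $V=L\rho^{1/3}$, which satisfies the hypotheses of (a). Then $h^3\le\rho$, so the second class of Lemma A.4 lies in $\mathcal K_\rho$. ∎

**Proof of Theorem 4.2.** Take $k=S-1$, $h=1/(4k)$, $Q=\lceil e^{48L/S}\rceil$ and $\ell=H$. Because $\log S\le L/S$, we have $m=e^{O(L/S)}$. So $4m\le H$ by hypothesis.

For large $S$, we also have $H/T=e^{1-L}\le\theta/k_0$ and $(T/H)^2m^3\le e^{3L}\le Q^{k/8}$. Lemma A.4 gives $\mathcal R(\mathcal K_S)\ge Te^{-O(L/S)}$, which is the claim. ∎

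### A.6 Proof of Proposition 4.3

Let $m=\lceil C_0\log T\rceil$ with $C_0$ large, and assume $4m\le H$. Under $\bar\Pi$, a curve consists of $m$ independent fair bits (its word), then $m$ zeros, then $2m$ copies of one further fair bit (its label), and then zeros.

For any rule $\sigma$, consider $\mathbb E\sum_{n\le\sigma}(\mu_n-\frac12)$ under $\bar\Pi$. The first $m$ ages contribute zero. The next $m$ contribute at most $-\frac m2\mathbb P(\sigma>2m)$. The label is independent of the event $\{\sigma>2m\}$, so the remaining ages contribute at most $\frac m2\mathbb P(\sigma>2m)$. Hence $g^*(\bar\Pi)\le\frac12$.

Draw a list $z$ of $T^3$ independent curves from $\bar\Pi$, and let $\Pi_z$ be uniform on the list. Two of the first $T$ arms share an index with probability at most $1/T$. As in (8), every policy has $\mathbb E_zJ^\pi(\Pi_z)\le T/2+1$.

An informed rule decodes the index by least squares at age $m$. It continues to age $4m$ exactly when the decoded label is $1$. Averaged over $z$, the decoding error probability is at most $T^3\big((1+e^{-1/8})/2\big)^m=o(1)$.

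By Markov's inequality and the law of large numbers, with probability $1-o(1)$ over $z$ this rule has $\mathbb E\sum_{n\le\sigma}(\mu_n-\frac12)=m/4-o(m)$. Its gain is then at least $\frac12+\frac1{20}$. Proposition 2.3(b) gives $\mathbb E_zR^\pi(\Pi_z)\ge T/20-o(T)$. ∎

### A.7 Standard Facts

**(F1)** For independent centered $1$-sub-Gaussian variables $\eta_i$ and $a,\Delta>0$, Ville's inequality gives
$$\mathbb P\Big(\exists n:\sum_{i\le n}\eta_i\ge a+\Delta n\Big)\le e^{-2a\Delta}.$$
Consider a walk with such noise, and let $\Delta\le1$.

- If every step has mean at least $\Delta$, the walk ever falls to $-1/(2\Delta)$ with probability at most $1/e$.
- If its mean after $n$ steps is at most $2/\Delta-\Delta n$ for all $n$, it falls to $-1/(2\Delta)$ in expected time $O(\Delta^{-2})$. Indeed, for $n\ge5/\Delta^2$, it is above that level at time $n$ with probability at most $e^{-\Delta^2n/8}$.

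**(F2)** For probability measures $P,P'$ and any event $E$, we have $\big(\sqrt{P(E)}-\sqrt{P'(E)}\big)^2\le\mathrm{KL}(P\|P')$. Hence $P'(E)\le2P(E)+2\,\mathrm{KL}(P\|P')$.

**(F3)** Let $\mathcal U$ consist of functions $\min\{1,e^{w+v}\}$, where $w$ is fixed and $v$ lies in a vector space of functions of dimension $j+1\ge2$. For i.i.d. copies $(Y_a,Z_a)$ of $(Y,Z)$,
$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1N\sum_{a=1}^NZ_au(Y_a)-\mathbb E[Zu(Y)]\Big|\le C\sqrt{j\,\mathbb EZ^2/N}.$$
This is the maximal inequality for VC-subgraph classes, with envelope $|Z|$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1).

**(F4)** For a random walk $X$ with i.i.d. steps and $X_0=0$, and for $0<z<1$,
$$\sum_{l\ge0}z^l\,\mathbb P(X_1,\dots,X_l\le0,\ X_l=0)=\exp\Big(\sum_{l\ge1}\frac{z^l}l\,\mathbb P(X_l=0)\Big).$$
This is the atom at zero of the Spitzer–Baxter identity (Feller, 1971, Chapters XII and XVIII).

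**(F5)** Among nonincreasing mean vectors, the likelihood of a binary sequence is maximized by the slopes of the least concave majorant of its partial sums (Ayer et al., 1955). Also, for $l\ge1$,
$$\sum_{i=0}^l\binom li\Big(\frac il\Big)^i\Big(1-\frac il\Big)^{l-i}\le2\sqrt l,$$
by the redundancy bound for the Krichevsky–Trofimov estimator (Willems et al., 1995).
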